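# Coalition-Proof Collaboration in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study collaborative Bayesian active learning, in which $k$ agents label their pools according to one of $N$ hypotheses and each agent wants to make few queries. Cohen and Shao turned any baseline algorithm into an individually rational (IR) protocol that makes no more queries in total, and asked what can be done when agents form coalitions. We give a polynomial-time protocol that keeps both guarantees and extends them, exactly, to any polynomial-size list of coalitions. In addition, no coalition at all, whatever algorithm it uses, can reduce the label complexity of each of its members by a factor of $6(1+\ln N)$. This factor is optimal up to a constant, and the exact guarantee cannot be extended to all coalitions, unless NP = RP. We also show how to dispense with the agents' commitment to stay, and how to obtain strict IR efficiently whenever it can be obtained at all.

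## 1 Introduction

When several agents label data according to the same unknown hypothesis, a label obtained by one of them can save work for the others. Cohen and Shao (2024) asked how a principal should divide the queries so that everyone agrees to take part. Their answer is a scheme, B2IR, that modifies a given baseline algorithm. No agent makes more queries in expectation than she would by running the baseline alone, and the total is at most that of running the baseline on the whole pool (their Theorem 3).

Working alone, however, is not an agent's only alternative. Two laboratories in a consortium may each prefer the consortium to isolation, and yet do far better as a pair. Individual rationality gives no protection against this.

**Example 1.1.** Take two grids, each with two rows and with columns $0,\dots,n$. Each cell is a hypothesis. Each row and each column is a point, which is positive exactly under its own cells. A cell in column $j$ has probability $\gamma3^{-j}$, where $\gamma$ is chosen so that the cells have total probability $1/(2n+4)$. The remaining probability is on the all-negative hypothesis $h_0$, so there are $N=4n+5$ hypotheses.

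Agent 1 holds columns $1,\dots,n$ of the first grid and both rows of the second. Agent 2 holds the same points with the grids exchanged. Agent 3 holds column $0$ of both grids. The baseline is generalized binary search (GBS), which queries the point that splits the posterior most evenly.

On target $h_0$, GBS over the whole pool queries only columns, because the leftmost surviving column of a grid outweighs both of its rows. Agents 1 and 2 therefore make between $n-\frac12$ and $n+\frac12$ queries each in expectation. Alone, each would make at least $n+\frac32$, so B2IR leaves their loads unchanged. But if they run GBS without agent 3, then on $h_0$ it queries the four rows and stops. Each of them then makes at most $\frac52$ queries in expectation, a gain by a factor of $\Omega(N)$.

**Game Theory Interpretation.** A protocol that no coalition can improve on for all its members lies in the *core* of a game without transfers. The exchange argument in Theorem 1 of Cohen and Shao extends directly to coalitions and shows that an optimal protocol is in the core. The difficulty is computational: there are exponentially many coalitions, and finding the best protocol for even one of them is NP-hard.

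**Contributions and Organization.** Section 2 defines the model. Our main result, Theorem 5, takes any baseline and any list of coalitions, and produces in polynomial time one protocol with three properties.

1. Every listed coalition makes at most as many queries as it would by running the baseline alone. Listing just the single agents and the set of all agents gives the two guarantees of B2IR.
2. No coalition, listed or not, has any protocol that reduces the load of each member by a factor of $6(1+\ln N)$.
3. The total load of every coalition is at most $64(1+\ln N)(1+\ln k)$ times its own optimum.

Section 3 establishes the first and third properties. It also shows that the first cannot be efficiently achieved for all coalitions, even up to a factor $o(\log N)$ and with GBS as the baseline. Section 4 shows that the second property can be added to any protocol without raising anyone's load bound. It then treats agents who may leave at any time, and strict IR. These results address two questions of Cohen and Shao, on coalitions and on when efficient strictly IR protocols exist.

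**Related Work.** The closest work is Cohen and Shao (2024). We use their model and their device of running one algorithm first and then simulating another with the known labels supplied for free. Example 1.1 uses geometric weights as in their Theorem 2 and in Dasgupta (2004). Xu et al. (2023) study individual rationality in a different model of collaborative active learning, based on Gaussian processes.

**Active learning.** With one agent, this is the optimal decision tree problem. GBS was analyzed by Kosaraju et al. (1999) and Dasgupta (2004), and more sharply by Li et al. (2020). For arbitrary priors and query costs, Gupta et al. (2017) gave an $O(\log N)$-approximation, and Zhuo and Nagarajan (2025) obtained the ratio $8(1+\ln N)$. A logarithmic ratio is necessary (Chakaravarthy et al., 2011). These results bound the total cost. Any of the algorithms can serve as our baseline, and its guarantee is then retained. What we need in addition is a bound on the cost borne by each subset of the agents, against that subset's own optimum.

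Our analysis borrows several ideas from this literature. These include following majority answers through an optimal tree, as in Zhuo and Nagarajan, and charging queries to entropy, as in Li et al. We also combine probability with cardinality in a greedy score (Navidi et al., 2020), and cut weighted pairs of hypotheses (Golovin et al., 2010).

**Cost sharing and linear programming.** Sharing the cost of a greedy solution is familiar from set cover games (Devanur et al., 2005). We use the multiplicative update of Garg and Könemann (2007). We also run the ellipsoid method on an infeasible dual, as do Papadimitriou and Roughgarden (2008).

## 2 Preliminaries and Model

Agent $i\in[k]$ holds a finite pool $X_i$. Pools may overlap. A *coalition* is a nonempty set $S\subseteq[k]$, and $X_S=\bigcup_{i\in S}X_i$. Let $X=X_{[k]}$ and $m=|X|$. The effective hypothesis class $H\subseteq\{0,1\}^X$ is given explicitly and has size $N$. The target is drawn from a prior $\pi$ on $H$ with positive rational values. We assume that every pool has at least two labelings, since other agents need no queries. For a vector $c$, we write $c(S)=\sum_{i\in S}c_i$.

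**Collaborative protocols.** A query $(i,x)$, with $x\in X_i$, asks agent $i$ for the label of $x$. A *protocol for $S$* makes adaptive, possibly random queries to members of $S$. It never repeats a point, and it stops only when the answers imply all labels of $X_S$. If $S$ is not mentioned, it is $[k]$.

A *tree* is a deterministic query procedure that never asks for an implied label. It has at most $N$ leaves and depth less than $N$. We identify each node with its *version space*, the set $U\subseteq H$ of hypotheses that reach it. Fixing the coins of a protocol and skipping implied queries gives a tree.

**Definition 1 (Label complexity).** The *load* $Q_i(P)$ is the expected number of queries made by agent $i$ in $P$. Let $Q_S(P)=\sum_{i\in S}Q_i(P)$ and $Q(P)=Q_{[k]}(P)$. Let $Q^*(S)\ge1$ be the minimum of $Q(B)$ over protocols $B$ for $S$.

**Rational agents.** A baseline $\mathcal A$ gives each coalition $S$ a protocol $\mathcal A_S$. Like B2IR, our schemes need to run the baseline and to compute the rational numbers $Q_i(\mathcal A_S)$. We assume that both take polynomial time. For an efficient deterministic baseline, the loads are found by simulating the $N$ targets. Protocols may toss coins with rational biases.

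**Definition 2 (Rationality).** A protocol $P$ is *rational for $S$* if $Q_S(P)\le Q(\mathcal A_S)$. It is *IR* if it is rational for every single agent, and *strictly IR (SIR)* if these $k$ inequalities are strict.

**Definition 3 (Stability).** For $\rho>1$, a protocol $P$ is *$\rho$-stable* if there is no coalition $S$ with a protocol $B$ for $S$ such that $\rho\,Q_i(B)\le Q_i(P)$ for all $i\in S$.

The protocol $B$ in this definition is unrestricted and need not be efficient. Throughout, we set
$$\alpha_0=5.9(1+\ln N),\qquad \alpha=6(1+\ln N),\qquad \beta=64(1+\ln N)(1+\ln k).$$

To run procedures *in sequence* means to simulate each one from its beginning, answering for free any query whose label is already implied. The following observation underlies B2IR.

**Lemma 1.** *Run protocols $P_1,\dots,P_n$ for coalitions $S_1,\dots,S_n$ in sequence. If $S_j$ is the first of these coalitions to contain $i$, then the load of $i$ is at most $Q_i(P_j)$.*

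*Proof.* She is not asked before $P_j$. During $P_j$ she answers a subset of the queries that $P_j$ addresses to her. After $P_j$ all her labels are implied. ∎

## 3 Construction of Coalitionally Rational Protocols

We first give a greedy rule that is approximately optimal for all coalitions at once. We then show that exact rationality for all coalitions is intractable. Finally, we achieve it for any given list of coalitions while keeping an approximate guarantee for the rest.

### 3.1 Smoothed Greedy Is Competitive for Every Coalition

For a version space $U$, define a smoothed posterior on $U$ and the balance of a point $x$ by
$$\mu_U(h)=\frac45\,\pi(h\mid U)+\frac1{5|U|},\qquad \delta_U(x)=\min_{y\in\{0,1\}}\mu_U\{h\in U:h(x)=y\}.$$
Given a coalition $T$ and prices $w_i>0$, the *smoothed greedy tree* $G_{T,w}$ makes the query $(i,x)$ with $i\in T$ that maximizes $\delta_U(x)/w_i$. It stops when all labels of $X_T$ are implied. We write $G$ for this tree when $T=[k]$ and all prices are $1$.

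**Theorem 1.** *For every coalition $S\subseteq T$ and every protocol $B$ for $S$,*
$$\sum_{i\in S}w_i\,Q_i(G_{T,w})\le\alpha_0\sum_{i\in S}w_i\,Q_i(B).$$

Whenever the tree asks a member of $S$, that query is also the greedy choice within $S$. The difficulty is that outsiders change the posterior between such queries. We construct a potential of size $O(\log N)$ that pays for the queries of $S$ and that no query increases in expectation. The proof is in Appendix A.

Now run $\mathcal A_{\{i\}}$ for each agent with $Q_i(G)>Q(\mathcal A_{\{i\}})$, and then $G$. Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *For every baseline there is a polynomial-time IR protocol $P$ with $Q_S(P)\le\alpha_0Q^*(S)$ for every coalition $S$.*

This protocol may make more queries in total than a good baseline does, so it does not yet subsume B2IR.

### 3.2 Rationality for All Coalitions Is Intractable

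**Theorem 2.** *There is a constant $\kappa>0$ such that, unless NP = RP, neither of the following can be guaranteed on all instances by a randomized polynomial-time protocol $P$:*

*(a) $Q_S(P)\le(1+\kappa\ln N)\,Q(\mathrm{GBS}_S)$ for every coalition $S$;*

*(b) $(1+\kappa\ln N)$-stability.*

Part (b) is essentially the known hardness for one agent. Part (a) holds even though each coalition runs only GBS. The reason is that the choice of members can steer GBS to an optimal set cover. The proof is in Appendix B.

### 3.3 A Scheme for Satisfying Any List of Coalitions

B2IR satisfies an agent by letting her go first. Letting a coalition go first can raise the loads of some of its members, and so break the guarantee of an overlapping coalition. We resolve this by choosing the order at random.

An *offer* is a triple $(S,P,b)$, where $P$ is a protocol for $S$ and $b$ is a rational vector with $b_i\ge Q_i(P)$ for $i\in S$. Given offers $(S_j,P_j,b^j)$ and an order $\sigma$ on them, let $v^\sigma_i=b^j_i$, where $S_j$ is the first coalition in $\sigma$ that contains $i$. By Lemma 1, $v^\sigma$ bounds the loads when the offers are run in this order.

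**Lemma 2.** *Given offers $(S_j,P_j,b^j)$ whose coalitions cover $[k]$, one can compute in polynomial time a distribution on polynomially many orders such that $c=\mathbb E[v^\sigma]$ satisfies $c(S_j)\le b^j(S_j)$ for all $j$.*

For coalitions outside the list we use an approximate test.

**Lemma 3.** *Given a nonnegative rational vector $c$, a polynomial-time procedure does one of the following:*

- *It accepts, and then $c(S)\le\beta Q^*(S)$ for every coalition $S$.*
- *It returns a coalition $T$ and a tree $E$, which may query any agent, such that $E$ recovers the labels of $X_T$ and $Q(E)\le c(T)-\frac14$.*

The two lemmas are proved in Appendices C and D. From now on, $\mathcal F$ is an explicit list of coalitions that includes $[k]$ and all single agents. It is part of the input.

> **Algorithm 1**
>
> 1. For each $S\in\mathcal F\setminus\{[k]\}$, form an offer from $\mathcal A_S$ and its loads. Form the *grand offer*, for $[k]$, from whichever of $\mathcal A_{[k]}$ and $G$ has the smaller total load.
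> 2. Apply Lemma 2 to obtain a random order and its vector $c$.
> 3. Apply Lemma 3 to $c$. If it accepts, output $c$ and the protocol that runs the offers in this random order.
> 4. Otherwise it returns $T$ and $E$. Pick an order $\sigma$ in the support with $v^\sigma([k]\setminus T)\le c([k]\setminus T)$. Replace the grand offer by "run $E$, then the current offers in the order $\sigma$", with bounds $b_i=Q_i(E)+v_i^\sigma\mathbf 1[i\notin T]$. Return to step 2.

**Theorem 3.** *Algorithm 1 runs in polynomial time. It outputs a polynomial-time protocol whose loads are bounded by $c$, where*

- *$c(S)\le Q(\mathcal A_S)$ for all $S\in\mathcal F$, and $c([k])\le\alpha_0Q^*([k])$;*
- *$c(S)\le\beta Q^*(S)$ for every coalition $S$.*

*Proof.* The bounds in step 4 are valid, since members of $T$ make no queries after $E$. Their sum is at most
$$Q(E)+c([k]\setminus T)\le c([k])-\tfrac14 .$$
By Lemma 2, $c([k])$ is at most the total of the previous grand offer. That total starts at no more than $m$, so step 4 is executed at most $4m$ times. Each execution lengthens the grand protocol by at most $|\mathcal F|$ components. Each bound is a sum of at most $4m+1$ loads of trees or baselines. Hence all descriptions have polynomial size.

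The first item follows from Lemma 2 and Theorem 1, because the total of the grand offer only decreases. The second follows from Lemma 3. ∎

## 4 Converting Protocols to Stable Protocols

All guarantees of Theorem 3 survive if loads go down. It therefore suffices to achieve stability without raising any agent's bound.

### 4.1 Every Protocol Can Be Stabilized at No Cost

The next lemma spreads the work of a coalition in proportion to a given vector. It also identifies a *bottleneck* agent, who belongs to no subcoalition that could do much better.

**Lemma 4.** *Given a coalition $T$ and positive rationals $(a_i)_{i\in T}$, one can compute in polynomial time a distribution $P$ on trees for $T$, a rational $\lambda>0$ and an agent $i^*\in T$ such that:*

*(a) $Q_i(P)\le\lambda a_i$ for all $i\in T$;*

*(b) if $i^*\in S\subseteq T$ and $B$ is a protocol for $S$, then some $i\in S$ has $\alpha Q_i(B)>1.01\,\lambda a_i$.*

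The proof, in Appendix E, repeatedly builds the smoothed greedy tree and raises the prices of heavily loaded agents. Theorem 1 controls the growth of the prices inside every coalition simultaneously. We now remove bottleneck agents one at a time.

> **Algorithm 2**
>
> **Input:** a protocol $P_0$ and a rational vector $a$ with $a_i\ge Q_i(P_0)$ for all $i$.
>
> 1. Set $\lambda_0=1$, $T_0=[k]$ and $T_1=\{i:a_i>0\}$.
> 2. For $r=1,2,\dots$, while $T_r\ne\emptyset$, apply Lemma 4 to $T_r$ and $a$. Call the result $(P_r,\lambda_r,i_r)$, and set $T_{r+1}=T_r\setminus\{i_r\}$.
> 3. Call $r\ge0$ a *record* if $\lambda_r<\lambda_s$ for all $s<r$. Run the protocols $P_r$ of the records in sequence, in decreasing order of $r$.

**Theorem 4.** *Algorithm 2 constructs in polynomial time an $\alpha$-stable protocol $P$ with $Q_i(P)\le a_i$ for all $i$. More precisely, each agent has $Q_i(P)<a_i$ or $Q_i(P)\le Q_i(P_0)$.*

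*Proof.* Fix an agent $i$, and let $s$ be the largest record with $i\in T_s$. By Lemma 1, $Q_i(P)\le Q_i(P_s)\le\lambda_sa_i$. If $s>0$, then $\lambda_s<1$ and $a_i>0$. This proves the claims about loads. Since the sets $T_r$ are nested, it also gives
$$Q_i(P)\le\lambda_ra_i\qquad\text{whenever }i\in T_r.\tag{1}$$

Suppose that a protocol $B$ for $S$ has $\alpha Q_i(B)\le Q_i(P)$ for all $i\in S$. It almost surely asks no member with $a_i=0$, and it makes at least one query. So $S\cap T_1$ is nonempty and $B$ is a protocol for it. We may thus assume $S\subseteq T_1$.

Take the largest $r$ with $S\subseteq T_r$. Then $i_r\in S$. By Lemma 4(b) and (1), some $i\in S$ has $\alpha Q_i(B)>\lambda_ra_i\ge Q_i(P)$, a contradiction. ∎

Applying Theorem 4 to the output of Algorithm 1, with $a=c$, proves our main result.

**Theorem 5.** *For every baseline $\mathcal A$ and every list $\mathcal F$, there is a polynomial-time protocol $P$ with the following properties.*

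- ***Exact rationality:*** *$Q_S(P)\le Q(\mathcal A_S)$ for every $S\in\mathcal F$. In particular, $P$ is IR.*
- ***Label complexity:*** *$Q(P)\le\min\{Q(\mathcal A_{[k]}),\ 6(1+\ln N)\,Q^*([k])\}$.*
- ***Stability:*** *$P$ is $6(1+\ln N)$-stable.*
- ***Coalition loads:*** *$Q_S(P)\le64(1+\ln N)(1+\ln k)\,Q^*(S)$ for every coalition $S$.*

For example, $\mathcal F$ can contain all coalitions up to any fixed size, or all coalitions if $k$ is logarithmic in the input size. By Theorem 2, unless NP = RP, the list cannot be dispensed with in general and the order of the stability factor cannot be improved.

### 4.2 Commitment Is Unnecessary

So far, as in Cohen and Shao's model, agents who join must stay to the end. Now let all labels and all past coin tosses be public. Agents may leave with this information at any time, even after seeing which query is requested next.

Call a protocol *anytime stable* if the following holds at every request. Let $c_i$ be the conditional expected number of queries that agent $i$ has yet to make, including the requested one. Then, with the current posterior as the prior:

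- $c_i\le Q(\mathcal A_{\{i\}})$ for every agent $i$;
- no coalition $S$ whose labels are not all implied has a protocol $B$ with $\alpha Q_i(B)\le c_i$ for all $i\in S$.

**Theorem 6.** *Let the baseline be deterministic and run in polynomial time on every prior. Then there is an anytime stable protocol that runs in expected polynomial time and has the four properties in Theorem 5.*

The principal keeps a plan for the remaining queries and repairs it before each request. A repair increases nobody's expected load, so it does not break any earlier guarantee. The proof is in Appendix F.

### 4.3 Strict IR Is Efficient Whenever It Is Possible

Cohen and Shao construct efficient SIR protocols under a sufficient condition on the pools (their Assumption 2), and ask for a necessary and sufficient one. The mere existence of an SIR protocol is such a condition.

**Theorem 7.** *For every baseline, list $\mathcal F$ and rational $\varepsilon\in(0,1)$, there is a polynomial-time protocol that is IR and $\alpha$-stable, and that satisfies the other bounds of Theorem 5 up to an additive $\varepsilon$. It is SIR on every instance on which any protocol is SIR.*

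The principal guesses a tree at random and uses it only after checking that it helps. The resulting gain can be exponentially small, so this theorem concerns strictness only. The proof is in Appendix G.

## 5 Discussion

Logarithmic stability against all coalitions is compatible with the exact guarantees of B2IR. The price is randomization and a larger polynomial running time.

Several questions remain. First, we do not know whether the factor $1+\ln k$ in the last item of Theorem 5 is needed. Corollary 1 avoids it when only single agents require exact rationality. Second, we have not optimized the constant $6$. Third, our protocols use an explicit hypothesis class and public pools, and it would be useful to relax either assumption.

## A Proof of Theorem 1

We begin with tools that are used again in Appendix D. An *$S$-class* is a maximal set of hypotheses that agree on $X_S$.

**Lemma 5.** *Let $B$ be a tree for $S$ with positive query prices, and let $b(h)$ be the total price it pays on target $h$. Fix $U\subseteq H$, a number $t\ge0$, and a preferred label for each point. Let $M(x)$ be the set of hypotheses in $U$ that give $x$ the other label. Then $B$ has a sequence of queries of total price at most $t$ such that the union $M$ of their sets $M(x)$ satisfies one of the following:*

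*(A) $U\setminus M$ lies within one $S$-class;*

*(B) $M$ contains every $h\in U$ with $b(h)\le t$.*

*Proof.* Follow the preferred labels from the root of $B$ to a leaf, and take the longest prefix of this path with price at most $t$. Every hypothesis in $U\setminus M$ follows this prefix. If the prefix is the whole path, these hypotheses reach the same leaf, and (A) holds. Otherwise they also pay for the next query, so they have $b(h)>t$, and (B) holds. ∎

Consider a tree, a positive measure $\nu$ on $H$, and a function $b:H\to[0,\infty)$. For an internal node $U$, let $U'$ be the child reached by a target drawn from $\nu(\cdot\mid U)$. Let $\operatorname{med}_U$ be the least $t$ with $\nu(b\le t\mid U)\ge\frac12$.

**Lemma 6.** *Suppose that $\Phi$ maps nodes to $[0,L]$, and that $0\le g_U\le\Phi(U)-\mathbb E\,\Phi(U')$ at every internal node. Then, summing over internal nodes,*
$$\sum_U\nu(U)\,g_U\operatorname{med}_U\le2L\sum_h\nu(h)b(h).$$

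*Proof.* By telescoping, the sum of $\nu(U)g_U$ over the subtree rooted at any node $V$ is at most $L\nu(V)$. Fix $t\ge0$. The topmost nodes $V$ with $\operatorname{med}_V>t$ are disjoint subsets of $H$, and each has $\nu(V)\le2\nu(V\cap\{b>t\})$. Hence
$$\sum_{U:\ \operatorname{med}_U>t}\nu(U)g_U\le2L\,\nu(b>t).$$
Integrating over $t\ge0$ gives the claim. ∎

Let $\psi(z)=z$ on $[0,1]$ and $\psi(z)=1+\ln z$ for $z\ge1$. This function is increasing and concave. For a number $R\ge1$ and a random variable $R'\ge0$, the tangent at $R$ gives
$$\psi(R)-\mathbb E\,\psi(R')\ge\frac{R-\mathbb E R'}{R}.\tag{2}$$

*Proof of Theorem 1.* By averaging, we may assume that $B$ is a tree. Let $b(h)$ be the price it pays on target $h$, and take medians with respect to $\nu=\pi$.

For a node $U$ of $G_{T,w}$, let $r_U=\min_K\mu_U(U\setminus K)$, where $K$ ranges over the $S$-classes. If $U$ is internal, let $(i_U,x_U)$ be its query and let $\delta_U=\delta_U(x_U)>0$. Call $U$ an *$S$-node* if $i_U\in S$. An $S$-node meets at least two $S$-classes, so it has $r_U>0$. Put
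$$g_U=\frac{\delta_U}{\min\{r_U,\,2/5\}}$$
at $S$-nodes, and $g_U=0$ at all other internal nodes.

**The price of one query.** At an $S$-node $U$, apply Lemma 5 with $t=\operatorname{med}_U$, preferring the $\mu_U$-majority labels. By the greedy choice, every query $(i,x)$ of $B$ has
$$\mu_U(M(x))=\delta_U(x)\le w_i\,\delta_U/w_{i_U}.$$
Thus $\mu_U(M)\le\operatorname{med}_U\delta_U/w_{i_U}$. In case (A) we have $\mu_U(M)\ge r_U$. In case (B) we have $\mu_U(M)\ge\frac45\cdot\frac12=\frac25$. Therefore
$$w_{i_U}\le g_U\operatorname{med}_U.\tag{3}$$

**The potential.** Let $\operatorname{Ent}(U)$ be the entropy of $\pi(\cdot\mid U)$ in bits. Define
$$R(U)=5|U|\,r_U=\min_K\Big(4|U|\,\pi(U\setminus K\mid U)+|U\setminus K|\Big),$$
$$\Phi(U)=\operatorname{Ent}(U)+\tfrac12\ln|U|+\psi(R(U)).$$
Since $R(U)\le5N$,
$$0\le\Phi(U)\le\log_2N+\tfrac12\ln N+1+\ln(5N)\le2.95(1+\ln N)=\alpha_0/2.$$
We claim that $g_U\le\Phi(U)-\mathbb E\,\Phi(U')$ at every internal node.

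Let $q$ be the posterior probability of either answer at $U$. For both answers, $\delta_U\le\mu_U(U\setminus U')$. Taking expectations,
$$\tfrac52\,\delta_U\le4q(1-q)+\tfrac12\,\mathbb E\Big[1-\frac{|U'|}{|U|}\Big].$$
The expected decrease of $\operatorname{Ent}$ is the binary entropy of $q$, which is at least $4q(1-q)$. Also $1-z\le\ln(1/z)$. So the sum of the first two terms of $\Phi$ decreases by at least $\frac52\delta_U$ in expectation.

For the third term, let $K$ attain the minimum at $U$. Then
$$R(U')\le4|U|\,\pi(U'\setminus K\mid U')+|U\setminus K|,$$
and the right side has expectation $R(U)$. Hence $\mathbb E\,\psi(R(U'))\le\psi(R(U))$. This proves the claim unless $U$ is an $S$-node with $r_U<\frac25$.

In that remaining case, $x_U$ is constant on $K$. Let $V$ be the child disjoint from $K$, and put $q=\pi(V\mid U)$ and $s=|V|/|U|$. Since $\mu_U(V)\le r_U<\frac12$,
$$\delta_U=\mu_U(V)=\frac{4q+s}5\le r_U.$$
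We bound $R(U\setminus V)$ using the class $K$, and we bound $R(V)$ by $5|V|$. This gives
$$\begin{aligned}\mathbb E\,R(U')&\le4|U|\big(\pi(U\setminus K\mid U)-q\big)+|U\setminus K|-|V|+5q|V|\\&=R(U)-5|U|(\delta_U-qs).\end{aligned}$$
Now $16qs\le(4q+s)^2=25\delta_U^2\le25\delta_Ur_U$. Also $R(U)\ge1$, because $U\setminus K$ is nonempty. By (2), the third term of $\Phi$ decreases in expectation by at least
$$\frac{\delta_U-qs}{r_U}\ge g_U-\frac{25}{16}\delta_U.$$
Adding the decrease $\frac52\delta_U$ of the first two terms proves the claim.

**Summing up.** By (3) and Lemma 6 with $L=\alpha_0/2$,
$$\sum_{i\in S}w_iQ_i(G_{T,w})=\sum_{S\text{-nodes }U}\pi(U)\,w_{i_U}\le\alpha_0\sum_h\pi(h)b(h)=\alpha_0\sum_{i\in S}w_iQ_i(B).\qquad∎$$

## B Proof of Theorem 2

We use the theorem of Raz and Safra (1997) in the following form. For some constant $\kappa'>0$, it is NP-hard to approximate set cover with $u$ elements and $n$ sets within a factor $\kappa'\ln(u+n)$.

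Let the sets be $F_1,\dots,F_n$, with $n\ge2$. We may assume that every element lies in some set, and that no two elements lie in exactly the same sets. Let $C\subseteq[n]$ be a minimum cover, and let $s=|C|$.

**The instance.** Agent $0$ holds points $x_{\ell,j}$ for $\ell,j\in[n]$. Agent $j\in[n]$ holds one point $y_j$. Thus $m=n^2+n$. The hypotheses are:

- $h_{\ell,e}$, for each $\ell\in[n]$ and each element $e$. It has probability $\gamma$ and is positive exactly on the points $x_{\ell,j}$ with $e\in F_j$.
- $f_{\ell,j}$, for $\ell,j\in[n]$. It has probability $\varphi=(u+1)\gamma$ and is positive exactly on $x_{\ell,j}$ and $y_j$.
- The all-negative hypothesis $h_0$. We choose $\gamma$ so that $\pi(h_0)=1-1/m$.

These hypotheses are distinct, and $\ln N=O(\ln(u+n))$.

**A coalition for which GBS is cheap.** Let $S=\{0\}\cup([n]\setminus C)$. On target $h_0$, GBS always queries the point with the largest surviving positive mass.

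An unqueried $y_j$ has mass $n\varphi$, while each $x_{\ell,j}$ has mass less than $2\varphi$. So $\mathrm{GBS}_S$ first queries all $y_j$ with $j\notin C$. After that, each $x_{\ell,j}$ with $j\notin C$ has mass at most $u\gamma<\varphi$, and each unqueried $x_{\ell,j}$ with $j\in C$ has mass at least $\varphi$. So it next queries the $ns$ points of the second kind, after which only $h_0$ survives.

The other targets contribute at most $1$ to the expected number of queries. Hence
$$Q(\mathrm{GBS}_S)\le(n-s)+ns+1\le2ns.$$

**Recovering a cover.** Let $\rho=1+\kappa\ln N$, and suppose that $P$ satisfies (a). Then $Q_0(P)\le2\rho ns$. Since $\pi(h_0)\ge\frac12$, Markov's inequality shows that on target $h_0$, agent $0$ makes at most $8\rho ns$ queries with probability at least $\frac12$.

On this target, $P$ must eliminate every $h_{\ell,e}$. So for each $\ell$, the indices $j$ for which $x_{\ell,j}$ is queried form a cover. Simulating $P$ on $h_0$ and taking the smallest of these $n$ covers gives, with probability at least $\frac12$, a cover of size at most $8\rho s$. If $\kappa$ is small enough, then $8\rho<\kappa'\ln(u+n)$ on all large instances. This gives NP $\subseteq$ BPP, and hence NP = RP.

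For (b), give all points to one agent. She can make the queries listed above, and query all remaining points if she sees a positive label. Her optimum is therefore at most $2ns$. A $\rho$-stable protocol has load less than $2\rho ns$, and the same argument applies. ∎

## C Proof of Lemma 2

We first show that for every rational $y\ge0$ one can efficiently find an order $\sigma$ with
$$\sum_jy_j\big(v^\sigma(S_j)-b^j(S_j)\big)\le0.\tag{4}$$
Put
$$w_i=\sum_{j:\,i\in S_j}y_j,\qquad z_i=\sum_{j:\,i\in S_j}y_jb^j_i.$$
Then (4) says that $\sum_iw_iv^\sigma_i\le\sum_iz_i$.

Build $\sigma$ from the front. Let $R$ be the set of agents who belong to no coalition chosen so far. Exchanging the order of summation gives
$$\sum_jy_j\sum_{i\in S_j\cap R}(w_ib^j_i-z_i)=\sum_{i\in R}(w_iz_i-w_iz_i)=0.$$
Suppose that some $j$ has $y_j>0$ and $S_j\cap R\ne\emptyset$. Then the inner sum is nonpositive for at least one such $j$. Append that offer to $\sigma$. It fixes $v_i^\sigma=b_i^j$ for $i\in S_j\cap R$, so these agents together contribute at most $0$ to $\sum_i(w_iv_i^\sigma-z_i)$. When no such $j$ is left, every remaining agent has $w_i=z_i=0$, and we append the other offers in any order. This proves (4).

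Now consider the linear system
$$y\ge0,\qquad\sum_jy_j\big(v^\sigma(S_j)-b^j(S_j)\big)\ge1\quad\text{for all orders }\sigma.$$
Each constraint has polynomial encoding length, and (4) lets us find a violated constraint at every $y$. Given such a separation oracle, the ellipsoid method decides feasibility in polynomial time (Grötschel et al., 1988, Theorem 6.4.1). Here it reports infeasibility after seeing a polynomial-size set $\Sigma$ of orders. The same run is valid for the system restricted to $\Sigma$, so that system is also infeasible.

By Farkas' lemma, some distribution on $\Sigma$ has $\mathbb E[v^\sigma(S_j)]\le b^j(S_j)$ for all $j$. We find it by solving a linear program of polynomial size. ∎

## D Proof of Lemma 3

We first divide among the members of a coalition the cost of recovering their labels with outside help.

**Lemma 7.** *For every coalition $T$, one can compute in polynomial time a tree $E_T$, which may query any agent and recovers the labels of $X_T$, and shares $p^T_i\ge0$ for $i\in T$, such that*
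$$p^T(T)=Q(E_T)\qquad\text{and}\qquad p^T(S\cap T)\le32(1+\ln N)\,Q^*(S)\quad\text{for every coalition }S.$$

*Proof.* Let $\nu(h)=\pi(h)+N^{-2}$. Assign each unordered pair $\{h,h'\}$ that disagrees on $X_T$ to one agent of $T$ on whose pool it disagrees. Give the pair weight $N^4\nu(h)\nu(h')\ge1$. The total weight is at most $2N^4$.

Let $W_i(U)$ be the weight of agent $i$'s pairs that are contained in $U$. Let $\Gamma_i(U,x)\ge0$ be its expected decrease when $x$ is queried and the target is drawn from $\nu(\cdot\mid U)$. Put $\Gamma=\sum_{i\in T}\Gamma_i$.

While $U$ contains an assigned pair, $E_T$ asks any holder for the point $x_U\in X$ that maximizes $\Gamma(U,x)$. This maximum is positive, so the label of $x_U$ is not implied. Summing over internal nodes, define
$$p_i^T=\sum_U\pi(U)\,\frac{\Gamma_i(U,x_U)}{\Gamma(U,x_U)}.$$
These shares add up to $Q(E_T)$.

Fix $S$, and let $W_S$ and $\Gamma_S$ denote sums over $i\in S\cap T$. Let $B$ be an optimal tree for $S$, let $b(h)$ be the depth of $h$ in $B$, and take medians with respect to $\nu$.

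Let $U$ be a node with $W_S(U)>0$. Apply Lemma 5 with unit prices and $t=\operatorname{med}_U$, preferring the $\nu(\cdot\mid U)$-majority labels. It gives points $x_1,\dots,x_J$ with $J\le\operatorname{med}_U$. Consider a pair counted by $W_S(U)$.

- If the pair meets some $M(x_j)$, then querying $x_j$ at $U$ removes it with probability at least $\frac12$.
- Otherwise case (A) is impossible, since the pair disagrees on $X_S$. So case (B) holds, and $\sum_j\nu(M(x_j)\mid U)\ge\frac12$. Querying $x_j$ at $U$ removes the pair with probability $\nu(M(x_j)\mid U)$.

In both cases the removal probabilities sum to at least $\frac12$. Thus $\sum_j\Gamma(U,x_j)\ge W_S(U)/2$, and the greedy choice gives
$$\operatorname{med}_U\cdot\Gamma(U,x_U)\ge W_S(U)/2.$$
Put $g_U=\Gamma_S(U,x_U)/W_S(U)$, with $g_U=0$ if $W_S(U)=0$. As $\pi\le\nu$,
$$p^T(S\cap T)\le2\sum_U\nu(U)\,g_U\operatorname{med}_U.$$
By (2), Lemma 6 applies with $\Phi=\psi(W_S)$ and $L=4(1+\ln N)\ge\psi(2N^4)$. Since $b(h)<N$, we have $\sum_h\nu(h)b(h)\le Q^*(S)+1\le2Q^*(S)$. Hence $p^T(S\cap T)\le8L\,Q^*(S)$, as required. ∎

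*Proof of Lemma 3.* For each agent $j$, run the following process in continuous time. Agent $i$ starts with debt $c_i$ if $c_i\le c_j$, and with no debt otherwise. While the set $T$ of agents with positive debt is nonempty:

- If $c(T)>\frac54Q(E_T)$, return $T$ and $E_T$. This output is valid because $Q(E_T)\ge1$.
- Otherwise, reduce the debt of each $i\in T$ at rate $p_i^T$, until some debt reaches zero.

Accept if none of the $k$ processes returns. Each process has at most $k$ phases. The rates have polynomial encoding length and depend only on $T$, so each phase adds polynomially many bits to a common denominator of the debts. The procedure therefore takes polynomial time.

Suppose that it accepts. Fix $S$, and consider the process for a member $j\in S$ with the largest $c_j$. The members of $S$ start with total debt $c(S)$. The overall debt $D$ starts at no more than $kc_j\le k\,c(S)$. It falls at rate
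$$Q(E_T)\ge\tfrac45c(T)\ge\tfrac45D.$$
So by time $\frac54(1+\ln k)$ it is at most $c(S)/e$. By Lemma 7, the debt of $S$ falls at rate at most $32(1+\ln N)Q^*(S)$ throughout. Consequently
$$(1-1/e)\,c(S)\le40(1+\ln N)(1+\ln k)\,Q^*(S).$$
Since $40/(1-1/e)<64$, we obtain $c(S)\le\beta Q^*(S)$. ∎

## E Proof of Lemma 4

Let $\eta=1/400$ and $n=k\lceil\log_2(2k)\rceil/\eta^2$. Start with weights $u_i=1$ for $i\in T$. In round $t=1,\dots,n$, build the smoothed greedy tree $G_t$ for $T$ with prices $u_i/a_i$. Then set
$$\ell_i^t=\frac{Q_i(G_t)}{a_i},\qquad\tau_t=\frac1{\max_i\ell_i^t},\qquad u_i\leftarrow u_i\,(1+\eta\tau_t\ell^t_i).$$
The maximum is positive because $G_t$ makes a query. The loads of any tree are sums of prior probabilities. So each update factor has encoding length bounded by a fixed polynomial in the input, and the whole computation takes polynomial time.

Let $\tau=\sum_t\tau_t$ and $z_i=\sum_t\tau_t\ell_i^t$. Let $i^*$ maximize $z_i$, and put $z=z_{i^*}$ and $\lambda=z/\tau$. The protocol $P$ runs $G_t$ with probability $\tau_t/\tau$. Then $Q_i(P)=a_iz_i/\tau\le\lambda a_i$, which is (a).

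For (b), let $\gamma=\max_{i\in S}Q_i(B)/a_i$. By Theorem 1, in every round
$$\sum_{i\in S}u_i\ell_i^t\le\alpha_0\sum_{i\in S}u_i\frac{Q_i(B)}{a_i}\le\alpha_0\gamma\,u(S).$$
So round $t$ multiplies $u(S)$ by at most $\exp(\eta\tau_t\alpha_0\gamma)$. At the end,
$$u(S)\le k\exp(\eta\alpha_0\gamma\tau).$$
On the other hand, $1+\eta x\ge(1+\eta)^x$ for $x\in[0,1]$. Since $i^*\in S$,
$$u(S)\ge u_{i^*}\ge(1+\eta)^z\ge\exp\big(\eta(1-\eta)z\big).$$
Each round adds at least $1$ to $\sum_iz_i$, so $z\ge n/k\ge(\ln k)/\eta^2$. Comparing the two bounds on $u(S)$ gives
$$\alpha_0\gamma\tau\ge(1-\eta)z-\frac{\ln k}\eta\ge(1-2\eta)z.$$
Hence $\alpha\gamma\ge\frac6{5.9}\cdot0.995\,\lambda>1.01\,\lambda$. ∎

## F Proof of Theorem 6

Draw the coins of the protocol of Theorem 5. As the baseline is deterministic, this gives a tree $D$, which we construct by simulating all targets. We call $D$ the *plan*. All loads below are computed under the current posterior. That posterior has at most $N$ hypotheses, so Lemma 4 remains valid with the original $\alpha$. Until all labels are implied, do the following.

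1. For each agent $i$ in turn, if $Q_i(D)>Q(\mathcal A_{\{i\}})$, replace $D$ by the tree that runs $\mathcal A_{\{i\}}$ and $D$ in sequence.
2. Put $a_i=Q_i(D)$, and compute $(T_r,P_r,\lambda_r,i_r)$ for $r\ge1$ as in Algorithm 2. This is possible because an agent with $a_i>0$ still has a label that is not implied. If some $\lambda_r\le1/1.01$, draw a tree from $P_r$, replace $D$ by that tree followed by $D$, and return to step 1.
3. Otherwise, request the query at the root of $D$. Update the posterior, replace $D$ by the corresponding subtree, and return to step 1.

**Loads.** Given all labels and coins so far, the target is distributed according to the current posterior. Let $Z_i$ be the number of queries that agent $i$ has made, plus $Q_i(D)$.

By Lemma 1, step 1 increases no $Z_i$. In particular, one pass leaves $Q_i(D)\le Q(\mathcal A_{\{i\}})$ for all $i$. A replacement in step 2 increases no load outside $T_r$, and it gives each $i\in T_r$ an expected load of at most $Q_i(P_r)\le a_i/1.01$. Step 3 preserves $Z_i$ in expectation. So each $Z_i$ is a supermartingale, and $0\le\sum_iZ_i\le m$.

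**Running time.** A replacement in step 2 decreases $\sum_iZ_i$ in expectation by at least
$$\sum_{i\in T_r}\big(a_i-Q_i(P_r)\big)\ge0.01\,Q(P_r)\ge0.01.$$
The expected number of such replacements is therefore at most $100m$. There are at most $m$ requests. Every plan has at most $N$ leaves, so each step takes polynomial time. Hence the protocol terminates almost surely, in expected polynomial time.

**Guarantees.** At termination, $Z_i$ is the total number of queries made by agent $i$. By optional stopping, no load exceeds its value in Theorem 5, so the four properties persist.

For the same reason, the conditional loads at any request satisfy $c_i\le a_i\le Q(\mathcal A_{\{i\}})$. Suppose that at some request, a coalition $S$ whose labels are not all implied has a protocol $B$ with $\alpha Q_i(B)\le c_i$ for all $i\in S$. As in the proof of Theorem 4, we may assume that $i_r\in S\subseteq T_r$ for some $r\ge1$. Since step 3 was reached, $1.01\lambda_r>1$. Lemma 4(b) then gives a member with $\alpha Q_i(B)>a_i\ge c_i$, a contradiction. ∎

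## G Proof of Theorem 7

Let $b_i=Q(\mathcal A_{\{i\}})\le m$. Define a protocol $O$ as follows.

- Choose an agent $i$ uniformly at random.
- Grow a tree $D$ for $[k]$ by placing at each node a uniformly random query whose label is not implied. It has at most $N$ leaves, so this takes polynomial time.
- If $Q_i(D)<b_i$, run the protocols $\mathcal A_{\{j\}}$ for $j\ne i$ and then $D$, in sequence. Otherwise run all the protocols $\mathcal A_{\{j\}}$ in sequence.

By Lemma 1, every agent $j$ has load at most $b_j$ for every choice of $i$ and $D$. So $O$ is IR.

Suppose that some SIR protocol exists. By averaging over its coins, for each $i$ there is a tree $D$ for $[k]$ with $Q_i(D)<b_i$. The pair $(i,D)$ is drawn with positive probability. Hence $O$ is SIR.

Let $P_0$ run $O$ with probability $\theta=\varepsilon/(km)$, and the protocol of Theorem 3 otherwise. Then $P_0$ is SIR whenever $O$ is. Its loads are bounded by $a=(1-\theta)c+\theta b$. This vector satisfies $a_i\le b_i$ for every $i$, and $a(S)\le c(S)+\varepsilon$ for every $S$.

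Apply Theorem 4 to $P_0$ and $a$. The resulting protocol $P$ is IR and $\alpha$-stable, and it meets the other bounds up to $\varepsilon$. Each agent has $Q_i(P)<a_i\le b_i$ or $Q_i(P)\le Q_i(P_0)$. So $P$ is SIR whenever $P_0$ is. ∎
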